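\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}[1]{#1^{\mathrm T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\NT}{\mathrm{N}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the Optimality of Napoleon Transformations\\ Beyond Least Squares}
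\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Applying the outer Napoleon transformation twice to a triangle gives the nearest equilateral triangle in the least-squares sense.
In this note we extend that theorem to all nondecreasing costs of the vertex displacements, and to configurations of any size and dimension.
Suppose that a configuration and a target pattern have the same order type, as two convex $n$-gons or two simplices do.
Then every Pareto optimal similar copy of the pattern, in a space of any dimension, lies in the affine hull of the configuration, is determined by its displacement lengths, and is a limit of weighted least-squares fits.
The reason is a hidden convexity, for which we give a necessary and sufficient sign condition.
It follows that a semidefinite program finds the regular simplex nearest to a given simplex in the minimax sense.
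It also follows that the double outer Napoleon triangle is optimal in all $\ell^\alpha$ norms at once, and we show that no other shape has this property.
\end{abstract}

\section{Introduction.}

Erect an equilateral triangle outwardly on each side of a triangle.
By \emph{Napoleon's theorem}, the three centers are the vertices of a new equilateral triangle \cite{coxeter}.
The construction has been carried to higher dimensions \cite{hajja} and to the sphere \cite{dipierro}, with attention to whether the resulting figure is regular.
Arslan and Koditschek \cite{arslan} found that it also solves an extremal problem.
Performed twice, it gives an equilateral triangle in $\R^d$ that minimizes the sum of the squared distances to the corresponding original vertices.
For a non-collinear triangle this minimizer is unique, and it stays in the original plane.

Their problem is one instance of a general one.
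Given a \emph{configuration} $\bx=(x_1,\dots,x_n)$ and a \emph{pattern} $\bp=(p_1,\dots,p_n)$ of points of $\R^m$, a dimension $d\ge m$, and a cost $\Phi$ that is nondecreasing in each variable, consider\footnote{Here $\norm{\cdot}$ is the Euclidean norm, and $\R^m$ is identified with the span of the first $m$ standard basis vectors $e_1,\dots,e_m$ of $\R^d$.}
\begin{equation}\label{eq.problem}
\begin{split}
\text{minimize}&\quad \Phi\bigl(\norm{x_1-y_1},\dots,\norm{x_n-y_n}\bigr)\\
\text{subject to}&\quad \by=(y_1,\dots,y_n)\text{ is a similar copy of $\bp$ in }\R^d .
\end{split}
\end{equation}
For weighted sums of squares this is the \emph{Procrustes problem}, which the singular value decomposition solves \cite{schonemann,umeyama}.
Much less is known for other costs.
Planar copies of a fixed orientation form a linear space, so the largest displacement can be minimized among them by cone programming \cite{derenick}.
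For planar triangles, Coleman et al.\ \cite{coleman} solved this minimax problem by an explicit construction.
In space, however, even the copies of one orientation form a nonconvex set.
For the sum of distances under rigid motions, Amir, Kovalsky and Dym \cite{amir} gave a convex relaxation that is accurate to a factor $\sqrt2$, and exact when enough of the points match perfectly.
Ramachandran, Shu and Wang \cite{ramachandran} proved exact convex reformulations of problems over the rotations of $\R^m$ with one linear constraint, or with constraints on the strictly upper triangular entries.
Semidefinite formulations of other Procrustes problems appear in \cite{fulova}.

In this paper we treat all nondecreasing costs together.
Assume that some $m+1$ indices give a nondegenerate simplex in both $\bx$ and $\bp$.
Theorem~\ref{thm.convex} shows that the attainable bounds on the squared displacements form a convex set exactly when the corresponding simplices of $\bx$ and $\bp$ agree in orientation, up to one global reflection.
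The same condition decides whether leaving $\R^m$ can ever help.
When it holds, every copy is matched or beaten, at all vertices simultaneously, by a limit of weighted least-squares fits.
There is no restriction on the number of points or on the distance from $\bx$ to the pattern.
Theorem~\ref{thm.unique} adds uniqueness when $\bx$ and $\bp$ have the same order type.
These two theorems cover all nondegenerate simplices and all strictly convex polygons.
For triangles they give every optimal copy in closed form (Theorem~\ref{thm.triangle}), and the results of \cite{arslan} and the minimax construction of \cite{coleman} are two members of this family.
Lastly, Theorem~\ref{thm.only} shows that the equilateral triangle is the only pattern whose least-squares fit is always a minimax fit.

\section{Weighted Napoleon Transformations.}

Throughout, $m\ge2$ and the points of $\bp$ affinely span $\R^m$.
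A \emph{copy} of $\bp$ in $\R^d$ is an $n$-tuple
\begin{equation}
y_i=t+sUp_i,\qquad t\in\R^d,\quad s\ge0,\quad U\in\R^{d\times m},\quad \tr UU=\Id_m .
\end{equation}
The tuple determines $t$ and $sU$.
It is \emph{direct} if it lies in $\R^m$ and $U$ can be taken to be a rotation of $\R^m$.
Let $\cC_d$ be the closed set of all copies in $\R^d$, and put\footnote{Inequalities between vectors are meant coordinatewise, $\R^n_+$ is the closed nonnegative orthant, and $\one$ is the vector of ones.}
\begin{equation}
q(\by):=\bigl(\norm{x_i-y_i}^2\bigr)_{i=1}^n,\qquad \cQ_d:=q(\cC_d)+\R^n_+ .
\end{equation}
Thus $(r_1^2,\dots,r_n^2)\in\cQ_d$ means that a copy in $\R^d$ can be reached by moving each $x_i$ a distance at most $r_i$.
The set $\cQ_d$ is closed, because $q\ge0$ and bounded values of $q$ come from bounded copies.
A copy $\by\in\cC_d$ is \emph{Pareto optimal} if no $\bz\in\cC_d$ has $q(\bz)\le q(\by)$ and $q(\bz)\neq q(\by)$.

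For $a\in\R^m$ write $\hat a=(1,a)\in\R^{m+1}$.
For a set $S$ of $m+1$ indices, let $[\bx_S]$ be the determinant with columns $\hat x_i$, $i\in S$, in increasing order.
We say that $\bx$ and $\bp$
\begin{itemize}
\item have a \emph{common basis} if $[\bx_S][\bp_S]\neq0$ for some $S$;
\item are \emph{compatible} if the products $[\bx_S][\bp_S]$ are all $\ge0$ or all $\le0$;
\item have the \emph{same order type} if $\sgn[\bx_S]=\epsilon\sgn[\bp_S]$ for all $S$, with one fixed $\epsilon=\pm1$.
\end{itemize}
The last property implies the other two.
Reflecting $\bp$ does not change $\cC_d$, so for compatible pairs we always take the products to be nonnegative.

For weights $w>0$ in $\R^n$, let $W=\sum_iw_i$ and $\mathrm c_w(\bx)=W^{-1}\sum_iw_ix_i$, and define
\begin{equation}
M_w:=\sum_iw_i\bigl(x_i-\mathrm c_w(\bx)\bigr)\tr{\bigl(p_i-\mathrm c_w(\bp)\bigr)},\qquad
V_w:=\sum_iw_i\norm{p_i-\mathrm c_w(\bp)}^2>0 .
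\end{equation}
Orientations enter through the following identity.
This use of the Cauchy--Binet formula is familiar from injectivity criteria for polynomial maps \cite{muller}.

\begin{lemma}\label{lem.det}
Let $G_w=\sum_iw_i\hat x_i\tr{\hat p_i}$ and $D(w)=\det G_w$. Then, for $w>0$,
\begin{equation}\label{eq.det}
W\det M_w=D(w)=\sum_{|S|=m+1}[\bx_S][\bp_S]\prod_{i\in S}w_i .
\end{equation}
\end{lemma}
\begin{proof}
The second equality is the Cauchy--Binet formula.
Translating $\bx$ or $\bp$ changes neither $M_w$ nor the brackets.
When both weighted centroids are at the origin, $G_w=\diag(W,M_w)$.
\end{proof}

Next we recall the solution of the Procrustes problem \cite{schonemann,umeyama}, keeping track of all minimizers.

\begin{lemma}\label{lem.procrustes}
Let $w>0$, and let $M_w=\sum_{k=1}^r\sigma_ku_k\tr{v_k}$ be a singular value decomposition with all $\sigma_k>0$.
The minimizers of $w\cdot q$ on $\cC_d$ are exactly the copies
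\begin{equation}\label{eq.procrustes}
y_i=\mathrm c_w(\bx)+sU\bigl(p_i-\mathrm c_w(\bp)\bigr),\qquad s=\frac{\sigma_1+\dots+\sigma_r}{V_w},\qquad Uv_k=u_k\ \ (k\le r).
\end{equation}
The minimum does not depend on $d$, and equals
\begin{equation}
E(w):=\sum_iw_i\norm{x_i-\mathrm c_w(\bx)}^2-\frac{(\sigma_1+\dots+\sigma_r)^2}{V_w}.
\end{equation}
\end{lemma}
\begin{proof}
With both weighted centroids at the origin,
\begin{equation}\label{eq.expand}
w\cdot q(\by)=W\norm t^2+\sum_iw_i\norm{x_i}^2+s^2V_w-2s\sum_k\sigma_k\ip{u_k}{Uv_k}.
\end{equation}
We have $\ip{u_k}{Uv_k}\le1$, with equality only if $Uv_k=u_k$.
It remains to take $t=0$ and to minimize a quadratic in $s$.
\end{proof}

If $\det M_w\ne0$, the minimizer is unique and lies in $\R^m$, and it is direct if $\det M_w>0$.
We denote this weighted Procrustes fit by $\NT_w(\bx)$.
We also call it the \emph{weighted Napoleon transformation} of $\bx$, because in the plane it is assembled from figures erected on the segments of $\bx$.
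To see this, identify $\R^2$ with $\mathbb C$ and suppose that the $p_i$ are distinct.
The direct copy \emph{erected} on $x_ix_j$ is the tuple $\mathbf T^{ij}$ with entries
\begin{equation}
T^{ij}_k=x_i+\frac{x_j-x_i}{p_j-p_i}\,(p_k-p_i).
\end{equation}
The next lemma is a case of Jacobi's rule, which writes a least-squares solution as a mean of the solutions of square subsystems \cite{jacobi}.

\begin{lemma}\label{lem.erected}
If $m=2$, the $p_i$ are distinct, and $\det M_w>0$, then $\NT_w(\bx)$ is the convex combination
\begin{equation}\label{eq.erected}
\NT_w(\bx)=\sum_{i<j}\mu_{ij}\mathbf T^{ij},\qquad \mu_{ij}=\frac{w_iw_j|p_i-p_j|^2}{WV_w}.
\end{equation}
\end{lemma}
\begin{proof}
Put both weighted centroids at the origin.
Since $\NT_w(\bx)$ is direct, it is the complex least-squares fit $a\bp$ with $a=V_w^{-1}\sum_iw_i\bar p_ix_i$.
Also $T^{ij}_k=a_{ij}p_k+b_{ij}$, where
\[
a_{ij}=\frac{x_i-x_j}{p_i-p_j},\qquad b_{ij}=\frac{p_ix_j-p_jx_i}{p_i-p_j}.
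\]
Expanding with $\sum_iw_ix_i=\sum_iw_ip_i=0$ gives $\sum\mu_{ij}=1$, $\sum\mu_{ij}a_{ij}=a$ and $\sum\mu_{ij}b_{ij}=0$.
\end{proof}

\begin{remark}\label{rem.napoleon}
Let $n=3$, and write $T_k=T^{ij}_k$ for $\{i,j,k\}=\{1,2,3\}$.
Then $\mathbf T^{ij}$ is $\bx$ with $x_k$ replaced by $T_k$.
If $\bp$ is equilateral, $T_k$ is the apex of the equilateral triangle erected inwardly on the side opposite $x_k$, and \eqref{eq.erected} says that $\NT_\one(\bx)$ has vertices $\frac23x_k+\frac13T_k$.
By \cite[Lemma~4]{arslan}, these are the vertices of the double outer Napoleon triangle.
\end{remark}

In high dimensions the problem becomes convex by the standard passage to Gram matrices.
For a copy $\by$, let $\Gamma(\by)$ be the Gram matrix of the $2m+1$ vectors $e_1,\dots,e_m,\ sUe_1,\dots,sUe_m,\ t$.
Let $\cG$ be the convex set of positive semidefinite matrices of the form
\begin{equation}\label{eq.gram}
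\Gamma=\begin{bmatrix}\Id_m&A&b\\ \tr A&\sigma\Id_m&v\\ \tr b&\tr v&\tau\end{bmatrix},
\qquad A\in\R^{m\times m},\quad b,v\in\R^m,\quad \sigma,\tau\in\R .
\end{equation}

\begin{lemma}\label{lem.gram}
We have $\Gamma(\cC_d)\subseteq\cG$, with equality for $d\ge2m+1$.
For every fixed $a\in\R^m$, the number $\norm{a-y_i}^2$ is a linear function of $\Gamma(\by)$.
Hence $\cQ_\infty:=\cQ_{2m+1}$ is convex and contains every $\cQ_d$.
\end{lemma}
\begin{proof}
The inclusion is clear.
If $d\ge2m+1$, each $\Gamma\in\cG$ is the Gram matrix of $2m+1$ vectors of $\R^d$.
The first $m$ are orthonormal, so after an orthogonal transformation they are $e_1,\dots,e_m$.
The next $m$ are orthogonal and of equal length, so they are the columns of some $sU$.
Finally, $\norm{a-y_i}^2=\tr g\,\Gamma(\by)\,g$ with $g=(a,-p_i,-1)$.
\end{proof}

Our last lemma is a standard fact about oriented matroids \cite{bjorner}.

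\begin{lemma}\label{lem.signs}
Suppose that $\bx$ and $\bp$ have the same order type.
Then $\dim\aff\bx_K=\dim\aff\bp_K$ for every index set $K$.\footnote{Here $\aff\bx_K$ is the affine hull of the points $x_i$, $i\in K$.}
Moreover, for each affine function $g$ on $\R^m$ there is an affine function $f$ with $\sgn f(x_i)=\sgn g(p_i)$ for all $i$.
\end{lemma}
\begin{proof}
In either tuple, an index set is affinely independent exactly when it is contained in a set with nonzero bracket. This gives the first claim.
For the second, the affine functions whose sign at each $p_i$ is $0$ or $\sgn g(p_i)$ form a pointed polyhedral cone.
So $g$ is a sum of functions on extreme rays of this cone.
Each of them vanishes at $m$ affinely independent points $p_{i_1},\dots,p_{i_m}$, and is therefore a multiple of $a\mapsto\det(\hat p_{i_1},\dots,\hat p_{i_m},\hat a)$.
Replace $\bp$ by $\bx$ in each determinant, and let $f$ be the resulting sum.
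Each new term has at $x_i$ the sign that the old term had at $p_i$, so no cancellation occurs.
\end{proof}

\section{Optimality of Weighted Napoleon Transformations.}

If $\bx$ and $\bp$ are compatible and have a common basis, Lemma~\ref{lem.det} gives $\det M_w>0$ for every $w>0$.
In that case we let
\begin{equation}
\cN:=\text{the closure of }\{\NT_w(\bx):w>0\}.
\end{equation}
This is a set of direct copies in $\R^m$, and it depends on neither $d$ nor $\Phi$.

\begin{theorem}\label{thm.convex}
Suppose that $\bx$ and $\bp$ have a common basis. The following are equivalent:
\begin{enumerate}
\item[(a)] $\bx$ and $\bp$ are compatible;
\item[(b)] $\cQ_m$ is convex;
\item[(c)] $\cQ_{m+1}=\cQ_m$;
\item[(d)] $\cQ_d=\cQ_m$ for all $d\ge m$.
\end{enumerate}
When they hold, for every copy $\by$ in any $\R^d$ there is $\by^*\in\cN$ with
\begin{equation}\label{eq.dominate}
\norm{x_i-y_i^*}\le\norm{x_i-y_i}\qquad\text{for all } i .
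\end{equation}
So, for every nondecreasing $\Phi$, restricting \eqref{eq.problem} to $\cN$ does not change its infimum.
Further, for $r\in\R^n_+$, there is a copy with $\norm{x_i-y_i}\le r_i$ for all $i$ if and only if
\begin{equation}\label{eq.dual}
\sum_iw_ir_i^2\ge E(w)\qquad\text{for all } w>0 .
\end{equation}
\end{theorem}

The approximation by positive weights in the proof follows the idea of Arrow, Barankin and Blackwell \cite{arrow}.
The general principle that well-behaved minimizers of weighted objectives signal hidden convexity is developed by Chandrasekaran, Duff, Rodriguez and Shu \cite{chandrasekaran}.

\begin{proof}
We first derive all the other assertions from (a).
Then, assuming that (a) fails, we construct a copy in $\R^{m+1}$ that violates (b) and (c).

Assume (a), and let $q^0=q(\by)\in\cQ_\infty$.
For $k=1,2,\dots$ consider
\begin{equation}
F_k(q)=\sum_{i=1}^n\exp\bigl(k(q_i-q_i^0)\bigr).
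\end{equation}
The set $\cQ_\infty\subseteq\R^n_+$ is closed, and $F_k$ tends to infinity on it as $\norm q\to\infty$.
So $F_k$ attains its minimum on $\cQ_\infty$ at some point $q^k$.
The gradient $w^k=\nabla F_k(q^k)$ is positive.
Since $\cQ_\infty$ is convex, $q^k$ also minimizes the linear function $w^k\cdot q$ on $\cQ_\infty$.
As $w^k>0$, it follows that $q^k=q(\by^k)$ for a copy $\by^k$ that minimizes $w^k\cdot q$ on $\cC_{2m+1}$.
By Lemmas~\ref{lem.det} and~\ref{lem.procrustes}, the only such copy is $\NT_{w^k}(\bx)$.
From $F_k(q^k)\le F_k(q^0)=n$ we get
\begin{equation}
q\bigl(\NT_{w^k}(\bx)\bigr)\le q^0+\frac{\log n}{k}\,\one .
\end{equation}
These copies are therefore bounded, and any limit point $\by^*\in\cN$ satisfies \eqref{eq.dominate}.
This proves $\cQ_m=\cQ_d=\cQ_\infty$, which gives (b), (c) and (d).

Condition \eqref{eq.dual} is necessary by Lemma~\ref{lem.procrustes}.
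Conversely, suppose that $\rho=(r_i^2)_i$ is not in the closed convex set $\cQ_\infty$.
Then some $w$ satisfies $w\cdot\rho<\inf_{q\in\cQ_\infty}w\cdot q$, and $w\ge0$ because $\cQ_\infty+\R^n_+=\cQ_\infty$.
Since $\cQ_\infty\subseteq\R^n_+$, the inequality survives when $w$ is replaced by $w+\varepsilon\one$ with $\varepsilon>0$ small.
Thus \eqref{eq.dual} fails.

Now assume that (a) fails.
The value of $D$ at the indicator vector of $S$ is $[\bx_S][\bp_S]$, so there are positive vectors $w^+,w^-$ with $D(w^+)>0>D(w^-)$.
Pass from $w^+$ to $w^-$ by changing one coordinate at a time.
After a small perturbation of $w^\pm$, the polynomial $D$ vanishes at none of the $n+1$ corners of this path.
It then changes sign along one edge, and by \eqref{eq.det} it is affine along that edge.
Hence there are $w>0$ and an index $j$ with
\begin{equation}
D(w)=0,\qquad \frac{\partial D}{\partial w_j}(w)\neq0 .
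\end{equation}
Translate $\bx$ and $\bp$ so that their centroids for this $w$ are at the origin.
Then $G_w=\diag(W,M_w)$ and $\det M_w=0$, so that\footnote{Here $\adj$ denotes the adjugate matrix.}
\begin{equation}
0\ne\frac{\partial D}{\partial w_j}(w)=\tr{\hat p_j}\adj(G_w)\,\hat x_j=W\,\tr{p_j}\adj(M_w)\,x_j .
\end{equation}
Consequently $M_w$ has rank exactly $m-1\ge1$.
Its adjugate is a multiple of $v\tr u$, where $u,v\in\R^m$ are unit vectors with $M_wv=0$ and $\tr uM_w=0$.
Therefore
\begin{equation}\label{eq.nonzero}
\ip u{x_j}\ip v{p_j}\neq0 .
\end{equation}

By Lemma~\ref{lem.procrustes}, the minimizers of $w\cdot q$ on $\cC_d$ are the copies
\[
y_i^\xi=s\bigl(U_0p_i+\ip v{p_i}\,\xi\bigr),\qquad U_0=\sum_{k<m}u_k\tr{v_k},
\]
where $s>0$ is fixed and $\xi$ is any unit vector of $\R^d$ orthogonal to $u_1,\dots,u_{m-1}$.
For these copies
\begin{equation}
q_i(\by^\xi)=\norm{x_i}^2+s^2\norm{p_i}^2-2s\ip{x_i}{U_0p_i}-2s\ip v{p_i}\ip{x_i}\xi .
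\end{equation}
In $\R^m$ the only choices are $\xi=\pm u$.
They give two vectors $q^\pm$, which are distinct by \eqref{eq.nonzero}.
Since $w>0$, these are the only points of $\cQ_m$ with $w\cdot q=E(w)$.
Their midpoint satisfies the same equation, so it is not in $\cQ_m$, and (b) fails.
The choice $\xi=e_{m+1}$ shows that the midpoint is in $\cQ_{m+1}$, so (c) and (d) fail as well.
\end{proof}

Theorem~\ref{thm.convex} provides one good copy in $\R^m$, but does not rule out equally good copies elsewhere.
The difficulty is that an optimal copy may be supported only by weights with zero entries, for which $M_w$ can be singular.
For equal order types we overcome this by fixing the copy on larger and larger affine subspaces.

\begin{theorem}\label{thm.unique}
Suppose that $\bx$ and $\bp$ have the same order type, and let $d\ge m$.
Every $\NT_w(\bx)$ is Pareto optimal in $\cC_d$.
Conversely, if $\by\in\cC_d$ is Pareto optimal, then $\by\in\cN$, and no other copy in $\R^d$ has the same distances to the points $x_1,\dots,x_n$.
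\end{theorem}
\begin{proof}
The first claim holds because $\NT_w(\bx)$ minimizes $w\cdot q$ and $w>0$.
For the second, let $q^0=q(\by)$.
By Theorem~\ref{thm.convex}, $q^0$ is a minimal element of $\cQ_d=\cQ_\infty$, so we may enlarge $d$ and assume that $d\ge2m+1$.
By \eqref{eq.dominate}, the set
\[
Y=\{\bz\in\cC_d:q(\bz)=q^0\}
\]
meets $\cN$.
It thus suffices to show that $Y=\{\by\}$.
Call an index set $I$ \emph{settled} if $\aff\by_I=\aff\bx_I$ and every $\bz\in Y$ agrees with $\by$ on $I$.
The empty set is settled.
We show that a settled set $I\ne\{1,\dots,n\}$ can always be enlarged.

\emph{Choice of weights.}
Let $Z\supseteq Y$ be the set of copies in $\R^d$ that agree with $\by$ on $I$.
For $i\in I$ we have $y_i\in\R^m$, so $\norm{y_i-z_i}^2=0$ is a linear equation in $\Gamma(\bz)$.
By Lemma~\ref{lem.gram}, $q(Z)$ is convex.
The coordinates $q_i$, $i\in I$, are constant on $Z$.
Hence, by minimality of $q^0$, no $\bz\in Z$ has $q_j(\bz)<q_j^0$ for all $j\notin I$.
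Separating $q(Z)$ from the open convex set given by these inequalities, we obtain a nonempty set $J$ disjoint from $I$, and weights $w_j>0$ for $j\in J$, such that every member of $Y$ minimizes
\begin{equation}\label{eq.partial}
\sum_{j\in J}w_j\norm{x_j-z_j}^2\qquad\text{over }\bz\in Z .
\end{equation}
We will prove that $K=I\cup J$ is settled.

\emph{Choice of origins.}
If $I\neq\emptyset$, pick $i\in I$.
Translate $\bp$ so that $p_i=0$, and translate $\bx$ and the copies together so that $y_i=0$.
If $I=\emptyset$, translate so that the weighted centroids of $\bp_J$ and $\bx_J$ are $0$.
In both cases every minimizer of \eqref{eq.partial} has $t=0$, in the second case by the expansion \eqref{eq.expand}.
Let $P$ and $X$ be the linear spans of $\bp_I$ and $\bx_I$; these are the affine hulls when $I\ne\emptyset$.
For $j\in J$, let $p_j'$ and $x_j'$ be the components of $p_j$ and $x_j$ orthogonal to $P$ and $X$, and let $P'$ and $X'$ be their spans.
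Then
\begin{equation}
\aff\bp_K=P\oplus P',\qquad \aff\bx_K=X\oplus X' .
\end{equation}
By Lemma~\ref{lem.signs}, $\dim P=\dim X$ and $\dim P'=\dim X'$.
If $P'=\{0\}$, then $K$ is settled at once.
So assume that $P'\ne\{0\}$.

\emph{Invertibility.}
We claim that $M'=\sum_{j\in J}w_jx_j'\tr{(p_j')}$ maps $P'$ bijectively onto $X'$.
Given $0\ne v\in P'$, use Lemma~\ref{lem.signs} to choose $f(a)=\ip ua+c$ with $\sgn f(x_i)=\sgn\ip v{p_i}$ for all $i$.
If $I\neq\emptyset$, then $f$ vanishes on $\aff\bx_I=X$, so $c=0$ and $u\perp X$.
If $I=\emptyset$, then $X=\{0\}$ and $\sum_jw_j\ip v{p_j}=0$.
In either case
\begin{equation}
\tr uM'v=\sum_{j\in J}w_j\ip u{x_j}\ip v{p_j}=\sum_{j\in J}w_jf(x_j)\ip v{p_j}>0,
\end{equation}
since $\ip v{p_j}\neq0$ for some $j\in J$.
Thus $M'$ is injective on $P'$, and the claim follows by comparing dimensions.
We may write $M'=\sum_k\sigma_ku_k\tr{v_k}$, where all $\sigma_k>0$, and $(u_k)$ and $(v_k)$ are orthonormal bases of $X'$ and $P'$.

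\emph{Conclusion.}
For copies in $Z$ with $t=0$, the map $sU$ is prescribed on $P$ and carries $P$ onto $X$.
If $P\neq\{0\}$, this fixes $s>0$, while $U$ restricts to an arbitrary linear isometry from $P^\perp\subseteq\R^m$ into $X^\perp\subseteq\R^d$.
If $P=\{0\}$, both $s$ and $U$ are free.
Up to an additive constant, \eqref{eq.partial} equals
\[
s^2\sum_{j\in J}w_j\norm{p_j'}^2-2s\sum_k\sigma_k\ip{u_k}{Uv_k}.
\]
In both cases all minimizers have the same $s>0$ and satisfy $Uv_k=u_k$ for every $k$.
So the maps $sU$ of all members of $Y$ agree on $P\oplus P'$ and carry it onto $X\oplus X'$.
This says that $K$ is settled.
\end{proof}

We can now solve \eqref{eq.problem} for the $\ell^\alpha$ norms with $2\le\alpha\le\infty$.
Put $g_i=(x_i,-p_i,-1)$, so that $q_i(\by)=\tr{g_i}\Gamma(\by)g_i$.

\begin{corollary}\label{cor.programs}
Suppose that $\bx$ and $\bp$ have the same order type, and let $d\ge m$.
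\begin{enumerate}
\item[(i)] For $2\le\alpha<\infty$, exactly one copy in $\R^d$ minimizes $\sum_i\norm{x_i-y_i}^\alpha$.
It lies in $\cN$, and its Gram matrix is the unique minimizer of the convex function $\sum_i(\tr{g_i}\Gamma g_i)^{\alpha/2}$ on $\cG$.
\item[(ii)] The minimax problem is an exact semidefinite program:
\begin{equation}\label{eq.minimax}
\min_{\by\in\cC_d}\max_i\norm{x_i-y_i}^2=\min_{\Gamma\in\cG}\max_i\tr{g_i}\Gamma g_i=\sup_{w>0,\ W=1}E(w).
\end{equation}
If $\Gamma$ minimizes $\sum_i\tr{g_i}\Gamma g_i$ among the solutions of the middle problem, then its blocks in \eqref{eq.gram} give a minimax copy $y_i=b+Ap_i$ in $\R^m$.
\end{enumerate}
\end{corollary}
\begin{proof}
Minimizers exist because $\cC_d$ is closed and the costs are coercive.
In (i), the case $\alpha=2$ is Lemma~\ref{lem.procrustes}.
For $\alpha>2$, the function $\sum_iq_i^{\alpha/2}$ is strictly convex and strictly increasing on the convex set $\cQ_d$.
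So all minimizers are Pareto optimal and have the same $q$, and Theorem~\ref{thm.unique} applies.
The statement about $\cG$ follows from the case $d=2m+1$ and Lemma~\ref{lem.gram}.

In (ii), the first equality follows from Lemma~\ref{lem.gram} and Theorem~\ref{thm.convex}(d).
The second is \eqref{eq.dual} with all $r_i$ equal, since $E$ is homogeneous of degree one.
The selected $\Gamma$ is the Gram matrix of a Pareto optimal copy in $\R^{2m+1}$.
That copy lies in $\R^m$ by Theorem~\ref{thm.unique}, so $A=sU$ and $b=t$.
\end{proof}

\begin{remark}
Theorems~\ref{thm.convex} and~\ref{thm.unique} and Corollary~\ref{cor.programs} also hold for congruent copies.
The proofs are the same after setting $s=\sigma=1$ and replacing the last term of $E(w)$ by $V_w-2\sum_k\sigma_k$.
\end{remark}

\begin{remark}\label{rem.exponent}
In Theorem~\ref{thm.convex}(b), the squares cannot be replaced by any power $0<\alpha<2$, even for tetrahedra.
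Take $x_1=p_1=0$, $x_2=p_2=e_3$ and $x_3=p_3=e_1$.
Let $p_4$ and $x_4$ be the unit vectors of the $e_1e_2$-plane at angles $\beta$ and $\beta+\theta$, where $0<\beta<\beta+\theta<\pi$.
Rotations about the $e_3$-axis attain the displacements $(0,0,0,L)$ and $(0,0,L,0)$, with $L=2\sin(\theta/2)$.
Convexity in the $\alpha$-th powers would give a copy that fixes the first two points and moves the other two by at most $2^{-1/\alpha}L$.
But one of those two must turn through an angle of at least $\theta/2$, and so moves by at least $2\sin(\theta/4)$.
This forces $2^{1/\alpha}\le2\cos(\theta/4)$, which is false for $\theta$ near $\pi$.
For $\alpha<2$ our theorems still confine the minimizers to $\cN$, but we do not obtain a convex program when $m\ge3$.
\end{remark}

\section{Simplices, Polygons and Triangles.}

When $n=m+1$ there is only one bracket, so any two nondegenerate simplices have the same order type.
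Theorems~\ref{thm.convex} and~\ref{thm.unique} and Corollary~\ref{cor.programs} therefore apply, with no further hypothesis, to the problem of finding the regular simplex nearest to a given nondegenerate one.
For polygons, the sign condition is convexity.

\begin{corollary}\label{cor.polygon}
Let $\bp$ be a regular $n$-gon, and let $\bx$ be a planar $n$-gon with no three collinear vertices.
Then $\cQ_3=\cQ_2$ if and only if $\bx$ is convex.
In that case, every Pareto optimal regular $n$-gon in any $\R^d$ is a convex combination of the regular $n$-gons $\mathbf T^{ij}$ erected on the sides and diagonals of $\bx$.
Moreover, $\sum_i\norm{x_i-y_i}^\alpha$ has a unique minimizer for each $1<\alpha<\infty$.
\end{corollary}
\begin{proof}
The triangles $x_ix_jx_k$ with $i<j<k$ all have one orientation exactly when $\bx$ is convex.
So the first two claims follow from Theorems~\ref{thm.convex} and~\ref{thm.unique} and Lemma~\ref{lem.erected}.
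Minimizers of the last cost are Pareto optimal, and hence direct.
The direct planar copies form a linear space, on which this cost is strictly convex.
\end{proof}

For triangles, the infinitely many inequalities \eqref{eq.dual} reduce to one.
Let $\bp$ be a positively oriented triangle in $\mathbb C$, and let $\bx$ be positively oriented or collinear; this is no loss of generality.
Put
\begin{equation}
(\zeta_1,\zeta_2,\zeta_3)=(p_3-p_2,\ p_1-p_3,\ p_2-p_1),\qquad a_k=|\zeta_k|,\qquad \delta=\Bigl|\sum_k\zeta_kx_k\Bigr| .
\end{equation}
With $T_k$ as in Remark~\ref{rem.napoleon}, and for $\lambda\in\R^3_+$ with $\lambda_1+\lambda_2+\lambda_3=1$, define
\begin{equation}\label{eq.lambda}
y_k^\lambda=(1-\lambda_k)x_k+\lambda_kT_k .
\end{equation}

\begin{theorem}\label{thm.triangle}
Let $d\ge2$ and $r\in\R^3_+$.
There is a copy of $\bp$ in $\R^d$ with $\norm{x_k-y_k}\le r_k$ for $k=1,2,3$ if and only if
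\begin{equation}\label{eq.triangle}
a_1r_1+a_2r_2+a_3r_3\ge\delta .
\end{equation}
Each $\by^\lambda$ is a copy, with $\norm{x_k-y_k^\lambda}=\lambda_k\delta/a_k$.
If $\bx$ is non-collinear, these are exactly the Pareto optimal copies.
\end{theorem}
\begin{proof}
The direct planar copies are the solutions of $\sum_k\zeta_ky_k=0$, because this solution space is spanned over $\mathbb C$ by $\one$ and $\bp$.
Applying this equation to $\mathbf T^{ij}$ gives
\[
\zeta_k(x_k-T_k)=\sum_l\zeta_lx_l\qquad(k=1,2,3).
\]
Hence $\sum_k\zeta_ky_k^\lambda=0$ and $|x_k-y_k^\lambda|=\lambda_k\delta/a_k$.
If \eqref{eq.triangle} holds and $\delta>0$, then choosing $\lambda_k$ proportional to $a_kr_k$ gives the required copy.
If $\delta=0$, then $\bx$ itself is a copy.

Conversely, let $\by$ be any copy in $\R^d$, and suppose first that $\bx$ is non-collinear.
With the direct copy $\by^*$ of \eqref{eq.dominate},
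\begin{equation}
\delta=\Bigl|\sum_k\zeta_k(x_k-y_k^*)\Bigr|\le\sum_ka_k\norm{x_k-y_k}.
\end{equation}
This inequality extends to collinear $\bx$ by continuity.
So the Pareto optimal copies are those whose displacements give equality in \eqref{eq.triangle}.
Every such displacement vector comes from some $\by^\lambda$.
For non-collinear $\bx$ it comes from no other copy, by Theorem~\ref{thm.unique}.
\end{proof}

Taking $\lambda_k$ proportional to $a_k$ gives the planar minimax construction of \cite{coleman}, which is thus optimal in every dimension.
By Lemma~\ref{lem.erected}, taking $\lambda_k$ proportional to $a_k^2$ gives the least-squares fit $\NT_\one(\bx)$.
For an equilateral pattern the two choices coincide.

\begin{corollary}\label{cor.napoleon}
Among all equilateral triangles in $\R^d$, the double outer Napoleon triangle of $\bx$ solves \eqref{eq.problem} for every symmetric, convex, nondecreasing $\Phi$.
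If $\bx$ is non-collinear, it is the unique solution for every $\ell^\alpha$ norm with $1<\alpha\le\infty$, while the solutions for $\alpha=1$ are exactly the triangles \eqref{eq.lambda}.
\end{corollary}
\begin{proof}
Take $a_1=a_2=a_3=1$.
The double outer Napoleon triangle is $\by^\lambda$ with $\lambda=\frac13\one$, and its three displacements equal $\delta/3$.
Let $r$ be the displacement vector of any equilateral triangle, and let $\bar r$ be the mean of its entries.
By \eqref{eq.triangle}, $\bar r\ge\delta/3$.
Averaging over cyclic shifts of $r$, we find
\[
\Phi(r)\ge\Phi(\bar r\,\one)\ge\Phi\bigl(\tfrac\delta3\one\bigr).
\]
For the $\ell^\alpha$ norm with $\alpha>1$, equality requires $r=\frac\delta3\one$.
For $\alpha=1$, it means $r_1+r_2+r_3=\delta$.
Now apply the last part of Theorem~\ref{thm.triangle}.
\end{proof}

The case $\alpha=2$ is the theorem of \cite{arslan}.
One might hope that for regular polygons or simplices, too, a single copy is optimal in all norms.
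The next result shows that this fails, so that the weights in Theorem~\ref{thm.convex} cannot be dispensed with.

\begin{theorem}\label{thm.only}
Let the points of $\bp$ be distinct.
The least-squares fit $\NT_\one(\bx)$ minimizes $\max_i\norm{x_i-y_i}$ over $\cC_m$ for all $\bx$ near $\bp$ if and only if $\bp$ is an equilateral triangle.
\end{theorem}
\begin{proof}
Sufficiency is Corollary~\ref{cor.napoleon}.
For necessity, put the centroid of $\bp$ at the origin.
Let $\mathcal A$ be the space of maps $a\mapsto t+(\kappa\Id_m+\Omega)a$ with $t\in\R^m$, $\kappa\in\R$ and $\Omega$ skew-symmetric.
Let $H\subseteq(\R^m)^n$ be the orthogonal complement of $\{(f(p_i))_i:f\in\mathcal A\}$.

For $\mathbf h\in H$, we have $\sum_ih_i=0$, and $\sum_ih_i\tr{p_i}$ is symmetric with trace zero.
If $\mathbf h$ is small and $\bx=\bp+\mathbf h$, then $M_\one$ is symmetric and positive definite with trace $V_\one$.
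So \eqref{eq.procrustes} gives $\NT_\one(\bx)=\bp$.
If one $h_i$ were strictly longer than all the others, a small translation of $\bp$ in its direction would decrease the largest displacement.
Therefore the polynomial
\[
\prod_{i<j}\bigl(\norm{h_i}^2-\norm{h_j}^2\bigr)
\]
vanishes near $0$ in $H$, and one of its factors vanishes identically on $H$.
For this pair $i,j$ there is an orthogonal matrix $O$ with $h_j=Oh_i$ for all $\mathbf h\in H$.
For each $\xi\in\R^m$, the tuple with entry $\xi$ at $j$, entry $-\tr O\xi$ at $i$, and zeros elsewhere is then orthogonal to $H$.
Hence the maps in $\mathcal A$ that vanish at the other $n-2$ points of $\bp$ form a space of dimension at least $m\ge2$.

Suppose that $n\ge4$.
Such a map vanishes at two distinct points, which forces $\kappa=0$, because $\ip{(\kappa\Id_m+\Omega)a}a=\kappa\norm a^2$.
The $n-2$ points span an affine subspace of dimension at least $m-2$, and $\Omega$ annihilates its directions.
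The skew-symmetric matrices with this property form a space of dimension at most one, and $\Omega$ determines $t$.
This is a contradiction, so $n=3$ and $m=2$.

Finally, take a triangle $\bx$ near $\bp$ with $\delta>0$.
By Theorem~\ref{thm.triangle}, a minimax copy has three equal displacements.
Those of $\NT_\one(\bx)$ are proportional to $a_1,a_2,a_3$.
So $\bp$ is equilateral.
\end{proof}

We close with the setting that motivated \cite{arslan} and \cite{coleman}, in which the $x_i$ are robots that must assume the formation $\bp$.
If $r_i$ is the distance that robot $i$ can afford to travel, then \eqref{eq.dual} decides exactly whether a compatible formation is within reach.
By Corollary~\ref{cor.polygon}, robots placed at the vertices of a convex polygon gain nothing by leaving their plane to form a regular one.
For every nonconvex polygon in general position, there are travel budgets that can be met only by leaving it.

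\end{document}
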